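\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Detect}{\textnormal{\textsc{Detect}}$(\gamma,\delta)$}

\title{Very Dense Subgraphs in a Stream of Edges:\\ An Elementary Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mathieu and de Rougemont showed that a very dense subgraph on
$\Omega(\sqrt n)$ nodes can be detected in a stream of $\Theta(n\log n)$ edges
by looking for a large connected component in a uniform sample of
$O(\sqrt n\log n)$ edges. Their test almost surely accepts any graph with such
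a subgraph, and almost surely rejects a random power law graph. We give a short
self-contained proof of this result, with the same sampling constant.
Acceptance follows from one inequality obtained by counting bridges, and
rejection from one union bound over trees. We use no theorem on giant
components, and we never study the degree sequence of the sample. The proof
covers random simple graphs as well as multigraphs. We also obtain a short
proof of their theorem on the reconstruction of a planted clique.
\end{abstract}

\noindent\textbf{Keywords:} dense subgraphs, streaming, Reservoir sampling,
percolation, configuration model.

\section{Introduction}

We consider a graph with $n$ nodes whose edges arrive in a stream, and an
algorithm which can keep only about $\sqrt n$ of them. Mathieu and de
Rougemont~\cite{MdR}, following~\cite{RV}, proved that a uniform sample of the
edges, the \emph{Reservoir}, suffices to tell a graph with a large community
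from a random social graph. Their algorithm is very simple. We show that its
analysis can be simple too.

\medskip\noindent
\textbf{Very dense subgraphs.} A community is formalized as follows, for fixed
$0<\gamma\le1$ and $\delta>0$.

\begin{definition}
A set $S$ of nodes is a \emph{$\gamma$-clique} if at least
$\gamma\binom{|S|}{2}$ of its pairs are adjacent. It is \emph{large} if
$|S|\ge\delta\sqrt n$.
\end{definition}

\noindent
\textbf{Results.} The main result of~\cite{MdR} is the correctness of the
detection algorithm. It has two halves: acceptance of every graph with a large
$\gamma$-clique, and rejection of a random power law graph (Theorems 4.1 and
4.2 there). They are Theorems~\ref{thm:yes} and~\ref{thm:no} below. We also
reprove the reconstruction result (Theorem 6.1 there) as
Theorem~\ref{thm:rec}. The models, the algorithms and these statements are due
to Mathieu and de Rougemont; our contribution is the proofs. We do not revisit
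their space lower bound or their corollaries on sliding windows.

\medskip\noindent
\textbf{Method.} For acceptance, think of the sampled $\gamma$-clique as a
branching process with edge probability $q$. The expected cluster sizes would
satisfy $f(u)=1+q\sum_{v\sim u}f(v)$, and this system has no finite positive
solution once $q$ exceeds the inverse of the average degree. In the actual
graph, counting bridges gives a similar inequality, with an error term that
only large clusters can make significant. We then penalize each outcome by the
number of edges that must be deleted to destroy its large clusters. The
inequality survives the penalty, and it now bounds the failure probability
directly.

For rejection, a large component contains a large tree. We describe a tree by
the parent of each node, and the union bound factorizes.

\medskip\noindent
\textbf{Plan of the paper.} Section~\ref{sec:prelim} fixes notation and
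compares our approach with earlier proofs. Section~\ref{sec:models} presents
the random models and the one estimate we need about them. Detection is
analyzed in Section~\ref{sec:detect} and reconstruction in
Section~\ref{sec:rec}.

\section{Preliminaries}\label{sec:prelim}

We always take $n$ sufficiently large, and \emph{almost surely} means with
probability $1-o(1)$. Logarithms are natural unless a base is shown. A set of
edges is identified with the spanning subgraph that it defines.

\subsection{Reservoir sampling}

Let $G=(V,E)$ have $n$ nodes and $m\sim cn\log n/4$ edges, where
$c\sim6/\pi^2$ normalizes the power law of Section~\ref{sec:zipf}. The
Reservoir $R$ is a uniform random set of $k=c\alpha\sqrt n\log n/4$ edges,
which can be maintained in one pass~\cite{Vitter}. The sampling rate is
\[
 p=k/m\sim\alpha/\sqrt n .
\]
The parameter $\alpha$ is a constant for detection and grows slowly for
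reconstruction. In both cases $\alpha=o(\log\log n)$. For any $j$ given edges
of $G$,
\begin{equation}\label{eq:sample}
 \Pr[\text{all are in }R]\le p^j,
 \qquad
 \Pr[\text{none is in }R]\le(1-p)^j .
\end{equation}
Indeed the first probability is $\prod_{0\le i<j}\frac{k-i}{m-i}$, and the
second bound is the first one applied to $E\setminus R$.

\subsection{Random graphs}

\subsubsection{Random subgraphs of a dense graph}

The acceptance proof in~\cite{MdR} invokes a theorem of Chung, Horn and
Lu~\cite{CHL}. That theorem has spectral hypotheses which an arbitrary
$\gamma$-clique need not satisfy, but the conclusion needed is true. It follows
from the theorem of Bollob\'as, Borgs, Chayes and Riordan~\cite{BBCR} on dense
graphs, proved with graph limits and branching processes. It also follows from
recent work of Christoph, Morawski and Wigderson~\cite{CMW}: keeping the edges
of a graph of average degree $d$ with probability $(1+\eps)/d$ almost surely
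leaves a component of size $\Omega(d)$. Theirs is the most elementary earlier
proof we know. It extends the search argument of Krivelevich and
Sudakov~\cite{KS} by weighting the nodes with an eigenvector, controls the
search with a supermartingale, and shows that enough density survives a failed
search to start again.

Lemma~\ref{lem:bridge} replaces these theorems. It guarantees a component
smaller than theirs by a logarithmic factor, which is still far more than the
algorithm asks for. Relating cluster sizes through pivotal edges is classical
in percolation~\cite{AN}, and so is damping large clusters by an exponential
weight~\cite{AB}. We have not seen the weight of Lemma~\ref{lem:bridge}, based
on a deletion distance, used in this way.

\subsubsection{Power law graphs}\label{sec:zipf}

The \emph{Zipf degree sequence} has $\lfloor cn/i^2\rfloor$ nodes of degree $i$
for each $i\ge1$, except that one degree may be lowered from $1$ to $0$ to make
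the sum even. Write $d_v$ for the degree of $v$, $d(U)=\sum_{v\in U}d_v$, and
$\Delta\le\sqrt{cn}$ for the maximum degree. Summing over $i\le\sqrt{cn}$ gives
$2m=\frac12cn\log n+O(n)$ and $\sum_vd_v^2\le(cn)^{3/2}$. Hence
\begin{equation}\label{eq:nu}
 \Delta^2=O(n)=o(m),\qquad p\Delta=O(\alpha),\qquad
 \nu:=\frac pm\sum_vd_v^2=O\Bigl(\frac{\alpha}{\log n}\Bigr).
\end{equation}

The rejection proof in~\cite{MdR} views the Reservoir as a configuration model
with random degrees. A series of lemmas and a coupling over all values of $n$
verify the hypotheses of the Molloy--Reed theorem~\cite{MolloyReed} for those
degrees. Sharper subcritical theorems are available~\cite{Pittel,Janson,CP},
but to apply them one must still control the degrees of the sample. We return
instead to counting trees, as Erd\H os and R\'enyi did~\cite{ER}.

\section{Random graphs with and without a planted clique}\label{sec:models}

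\subsection{The uniform and concentrated models}

\begin{definition}
Give each node $v$ of the Zipf sequence $d_v$ stubs. In the \emph{uniform
configuration model}, the edges of $G$ are the pairs of a uniform perfect
matching of the stubs. In the \emph{concentrated model with a clique $S$}, we
fix a set $S$ of $\delta\sqrt n$ nodes of degree at least $\delta\sqrt n$, where
$\delta\le\sqrt c/2$. We spend $|S|-1$ stubs of each of them on a clique on $S$,
and match the other stubs uniformly.
\end{definition}

The edges of this clique are \emph{planted}. All other edges and their stubs
are \emph{free}. We regard the uniform model as the case $S=\emptyset$.

Both models produce multigraphs. In their \emph{simple versions} we condition
on $G$ being simple, so that $G$ is uniform among the simple graphs with the
given degrees in which $S$ is a clique. Almost sure statements do not
automatically survive this conditioning, since the expected number of loops is
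unbounded. We therefore treat the two versions together, and all our results
hold for both.

\subsection{The probability of a given subgraph}

Let $B\subseteq R$ be the set of sampled free edges, so that $B=R$ in the
uniform model. The following estimate is standard. For simple graphs it is
McKay's switching argument~\cite{McKay}.

\begin{lemma}\label{lem:sub}
For every multigraph $F$ on $V$ with at most $n$ edges,
\[
 \Pr[F\subseteq B]\le\prod_{uv\in F}\frac{p\,d_ud_v}{m}.
\]
\end{lemma}

\begin{proof}
\emph{Multigraphs.} Let $F$ have $j$ edges, and let $N=2m-O(n)$ be the number
of free stubs. There are at most $\prod_{uv\in F}d_ud_v$ ways to represent $F$
by $j$ disjoint pairs of free stubs. These pairs are all matched with
probability $1/((N-1)(N-3)\cdots(N-2j+1))\le m^{-j}$, and are then all sampled
with probability at most $p^j$.

\emph{Simple graphs.} We may assume that $F$ is simple and has no planted edge.
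Add its edges one at a time to the planted ones. By~\eqref{eq:sample} it
suffices to show that $\Pr[uv\in G\mid J\subseteq G]\le d_ud_v/m$, where $J$ is
the current set of $O(n)$ edges and $uv\notin J$.

Given $G\supseteq J+uv$, choose an oriented edge $xy$ of $G\setminus J$ such
that $x$ is neither $u$ nor a neighbor of $u$, and $y$ is neither $v$ nor a
neighbor of $v$. There are at least $2m-2|J|-2\Delta(\Delta+1)\ge m$ choices.
Replacing $uv,xy$ by $ux,vy$ gives a simple graph $G'\supseteq J$ with the same
degrees. Each $G'$ arises at most $d_ud_v$ times, since $G$ is recovered from
the neighbor $x$ of $u$ and the neighbor $y$ of $v$ in $G'$. The bound follows
by double counting.
\end{proof}

\section{Detecting a large very dense subgraph}\label{sec:detect}

The algorithm of~\cite{MdR} uses a constant $\alpha$ and a threshold
$T=\Theta(n^{1/8}\log^2n)$.

\begin{quote}
\textbf{Algorithm} \Detect\textbf{.} Maintain the Reservoir $R$. Accept if some
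connected component of $R$ has at least $T$ nodes, and reject otherwise.
\end{quote}

\subsection{Analysis of graphs with a large $\gamma$-clique}

\begin{theorem}\label{thm:yes}
Let $\eps>0$ be fixed and $\alpha>(1+\eps)/(\gamma\delta)$. If $G$ has
$m\sim cn\log n/4$ edges and contains a $\gamma$-clique with at least
$\delta\sqrt n$ nodes, then Algorithm \Detect{} accepts almost surely,
uniformly in $G$.
\end{theorem}

The theorem follows from a lemma about arbitrary graphs.

\begin{lemma}\label{lem:bridge}
Let $H$ be a simple graph with $s$ nodes and average degree $d$. Let $X$
contain each edge of $H$ independently with probability $q<1$, where
$qd\ge(1+\eta)^2$ and $\eta>0$. Then for every $L\ge1$,
\[
 \Pr[\text{every component of $X$ has at most $L$ nodes}]
 \le s^2(1+\eta)^{1-\eta/(qL)} .
\]
\end{lemma}

\begin{proof}
Let $C_u=C_u(X)$ be the node set of the component of $u$. Let $D=D(X)$ be the
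least number of edges whose deletion from $X$ leaves only components with at
most $L$ nodes. Adding an edge to $X$ increases $D$ by at most one. Also
$|C_u|\le(D+1)L$, since $D$ deletions cut a component into at most $D+1$
pieces. Put
\[
 w=(1+\eta)^{-D},\qquad f(u)=\E\bigl[w\,|C_u|\bigr]>0 .
\]
The probability to be bounded is $\Pr[D=0]\le\E[w]$.

Write $v\sim u$ for adjacency in $H$. The bridges of $X$ at $u$ separate
pairwise disjoint sets of nodes from $u$, so
\[
 |C_u(X)|\ge1+\sum_{v\sim u}\one[uv\text{ is a bridge of }X]\;|C_v(X-uv)| .
\]
Multiply by $w(X)$ and take expectations. The map $X\mapsto Y=X-uv$ is a
bijection from the outcomes in which $uv$ is a bridge to those in which
$v\notin C_u$. It satisfies $\Pr[X]=\frac q{1-q}\Pr[Y]\ge q\Pr[Y]$ and
$w(X)\ge w(Y)/(1+\eta)$. Therefore
\begin{align}
 f(u)&\ge\E[w]+\frac q{1+\eta}\sum_{v\sim u}
        \E\bigl[w\,|C_v|\,\one[v\notin C_u]\bigr]\notag\\
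     &\ge\E[w]+\frac q{1+\eta}\sum_{v\sim u}f(v)
        -q\,\E\bigl[w\,|C_u|^2\bigr],\label{eq:key}
\end{align}
where the second line uses $\sum_{v\in C_u}|C_v|=|C_u|^2$.

Some node $u$ has $\sum_{v\sim u}f(v)\ge d\,f(u)$, because
\[
 \sum_u\sum_{v\sim u}\frac{f(v)}{f(u)}
 =\sum_{uv\in H}\Bigl(\frac{f(v)}{f(u)}+\frac{f(u)}{f(v)}\Bigr)
 \ge2|E(H)|=ds .
\]
For this $u$ the middle term of~\eqref{eq:key} is at least $(1+\eta)f(u)$, and
so
\[
 \E[w]\le\E\bigl[w\,|C_u|\,(q|C_u|-\eta)\bigr].
\]
The variable on the right is positive only if $|C_u|>\eta/q$, which forces
$D>\eta/(qL)-1$. It is thus always at most $s^2(1+\eta)^{1-\eta/(qL)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:yes}]
Let $H$ be the simple graph induced on the $\gamma$-clique. Its average degree
is $d\ge\gamma(\delta\sqrt n-1)$, so $pd\ge1+\eps-o(1)$. Define $\eta$ by
$(1+\eta)^4=1+\eps$ and let $q=p/(1+\eta)$. Then $qd\ge(1+\eta)^2$.

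Give the edges of $G$ independent uniform labels in $[0,1]$. Let $R$ consist of
the $k$ edges with the smallest labels, and $X$ of the edges of $H$ with label
at most $q$. The number of edges of $G$ with label at most $q$ is binomial with
mean $k/(1+\eta)$. By Chernoff's bound it is at most $k$, and so
$X\subseteq R$, except with probability $e^{-\Omega(k)}$.
Lemma~\ref{lem:bridge} with $L=T$ now bounds the probability of rejection by
\[
 e^{-\Omega(k)}+n^2e^{-\Omega(\sqrt n/T)}=o(1).\qedhere
\]
\end{proof}

\subsection{Analysis of the uniform model}

\begin{theorem}\label{thm:no}
If $G$ is drawn from the uniform configuration model, or from its simple
version, then Algorithm \Detect{} rejects almost surely.
\end{theorem}

We state the required bound for $B$, so that it applies to the concentrated
model as well.

\begin{lemma}\label{lem:tree}
For every integer $t\ge2$, the probability that $B$ has a component with at
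least $t$ nodes is at most $8m\,2^{-t}$. In particular, almost surely all
components of $B$ have $O(\log n)$ nodes.
\end{lemma}

\begin{proof}
Such a component contains a tree on a set $U$ of exactly $t$ nodes, all of
positive degree. Fix $U$ and a root $r\in U$. A tree on $U$ is determined by
choosing a parent $u\in U$ for each $v\ne r$. By Lemma~\ref{lem:sub}, the
probability that $B$ contains a tree on $U$ is at most
\[
 \prod_{v\in U\setminus\{r\}}\ \sum_{u\in U}\frac{p\,d_ud_v}{m}
 \le\Bigl(\frac{p\,d(U)}{m}\Bigr)^{t-1}\prod_{v\in U}d_v
 \le\frac{t!}{(8m)^{t-1}}\prod_{v\in U}d_ve^{8pd_v}.
\]
The last step is $x^{t-1}\le t!\,e^x$ with $x=8p\,d(U)$. The sum of these
bounds over all $U$ is at most $(8m)^{1-t}\bigl(\sum_vd_ve^{8pd_v}\bigr)^t$.
Finally, $e^x\le1+xe^x$, \eqref{eq:nu} and $\alpha=o(\log\log n)$ give
\[
 \sum_vd_ve^{8pd_v}\le2m+8e^{8p\Delta}\,\nu m\le4m.\qedhere
\]
\end{proof}

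\begin{proof}[Proof of Theorem~\ref{thm:no}]
Here $R=B$, so the algorithm accepts with probability at most
$8m\,2^{-T}=o(1)$.
\end{proof}

This completes the analysis of the detection algorithm. Both error
probabilities are $\exp(-\Omega(n^{1/8}))$. The exponent $1/8$ plays no special
role: the two theorems hold, by the same proofs, for any threshold with
$2\log_2n\le T=o(\sqrt n/\log n)$. They also show that rejection is the right
answer in the uniform model, which is Lemma~3.4 of~\cite{MdR}.

\begin{corollary}
In the uniform model, $G$ almost surely has no large $\gamma$-clique.
\end{corollary}

\begin{proof}
Take $\alpha=2/(\gamma\delta)$. By Theorems~\ref{thm:yes} and~\ref{thm:no},
\[
 (1-o(1))\Pr[G\text{ has a large $\gamma$-clique}]\le\Pr[\text{accept}]=o(1).
 \qedhere
\]
\end{proof}

\section{Concentrated model: recovering the clique}\label{sec:rec}

The \emph{$2$-core} of a graph is its largest subgraph in which all degrees are
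at least two. The second algorithm of~\cite{MdR} is the following.

\begin{quote}
\textbf{Reconstruction algorithm.} Find the largest component $C$ of $R$.
Reject if it has fewer than $T$ nodes. Otherwise output the node set
$\widehat S$ of its $2$-core.
\end{quote}

\begin{theorem}\label{thm:rec}
In the concentrated model with a clique $S$, suppose that
$\alpha\delta\to\infty$ and $\alpha=o(\log\log n)$. Then almost surely the
algorithm outputs a set $\widehat S$ with $|S\setminus\widehat S|=o(|S|)$ and
$|\widehat S\setminus S|=o(|S|)$.
\end{theorem}

This includes the range $\alpha=O(\log\log\log n)$ of~\cite{MdR}. Write
$s=|S|=\delta\sqrt n$, so that $ps\to\infty$ and $s\ge\sqrt n/\alpha$. Let
$K=R\setminus B$ be the graph on $S$ formed by the sampled planted edges. We
show that $K$ has a cycle through almost all of $S$, that this cycle lies in
$C$, and that the $2$-core has few nodes outside $S$. The first step is the
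depth-first search argument of Ben-Eliezer, Krivelevich and
Sudakov~\cite{BKS}.

\begin{lemma}\label{lem:cycle}
Almost surely $K$ contains a cycle with $(1-o(1))s$ nodes.
\end{lemma}

\begin{proof}
Let $a=\lceil s(ps)^{-1/3}\rceil=o(s)$. By~\eqref{eq:sample}, except with
probability $4^se^{-pa^2}=o(1)$, any two disjoint sets of $a$ nodes of $S$ are
joined by an edge of $K$. Assume this and run a depth-first search of $K$. The
stack is always a path, and no edge joins a finished node to an unvisited one.
The number of unvisited nodes minus the number of finished nodes goes from $s$
to $-s$ in unit steps. When it is zero both numbers are less than $a$, so the
stack has more than $s-2a$ nodes. An edge between its first $a$ and its last
$a$ nodes closes a cycle with more than $s-4a$ nodes.
\end{proof}

Let $A$ be the node set of the component of $K$ with more than $s/2$ nodes, and
$C^*$ that of the component of $R$ containing $A$. Both sets are empty if $K$
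has no such component.

\begin{lemma}\label{lem:largest}
Almost surely $C^*$ is the unique largest component of $R$.
\end{lemma}

\begin{proof}
Given $G$ and $B$, the graph $K$ is a uniform set of $k-|B|$ edges of the
clique. By symmetry, $\rho=\Pr[v\notin A\mid G,B]$ is the same for all
$v\in S$, and $\E[\rho]=\E|S\setminus A|/s=o(1)$ by Lemma~\ref{lem:cycle}.

Let $W\supseteq S$ be the set of nodes connected to $S$ in $B$. Given $G$ and
$B$, each node of $W$ lies outside $C^*$ with probability at most $\rho$. Hence
$\E\bigl[|W\setminus C^*|/|W|\bigr]=o(1)$, and by Markov's inequality almost
surely $|W\setminus C^*|<|W|/2<|C^*|$. Any other component of $R$ which meets
$S$ is contained in $W\setminus C^*$. One which avoids $S$ is a component of
$B$, and by Lemma~\ref{lem:tree} these almost surely all have
$O(\log n)=o(s)$ nodes.
\end{proof}

\begin{lemma}\label{lem:core}
Almost surely the $2$-core of $R$ has $o(s)$ nodes outside $S$.
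\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sub}, $B$ has a loop or a double edge with probability at
most $\nu+\nu^2=o(1)$. Suppose it has neither. Every edge of $R$ at a node
outside $S$ belongs to $B$. So a node $v\notin S$ of the $2$-core has two
distinct neighbors $x,y$ in the $2$-core with $xv,vy\in B$. Either $y\in S$, or
$B$ has a further edge $yz$ with $z\ne v$. By Lemma~\ref{lem:sub}
and~\eqref{eq:nu}, the expected number of such tuples $(x,v,y)$ and
$(x,v,y,z)$ is at most
\begin{align*}
 \frac{p^2}{m^2}\sum_{x,v}\sum_{y\in S}d_xd_v^2d_y
 +\frac{p^3}{m^3}\sum_{x,v,y,z}d_xd_v^2d_y^2d_z
 &=2p\,d(S)\,\nu+4k\nu^2\\
 &=O\Bigl(\frac{\alpha^2s+\alpha^3\sqrt n}{\log n}\Bigr).
\end{align*}
This is $O(\alpha^4s/\log n)=o(s)$, and Markov's inequality concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Almost surely the conclusions of the three lemmas hold together. Then $C=C^*$
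has more than $s/2\ge T$ nodes, so the algorithm does not reject. The cycle of
Lemma~\ref{lem:cycle} lies in $A\subseteq C$, hence in the $2$-core of $C$,
which gives $|S\setminus\widehat S|=o(s)$. Lemma~\ref{lem:core} gives
$|\widehat S\setminus S|=o(s)$.
\end{proof}

\end{document}
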